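# Sharp branch and bound exponents for scenario grouping in stochastic programs with smooth recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how the size of a reduced-space branch and bound (BB) tree for a two-stage stochastic program depends on the number $k$ of scenarios that may share a subproblem. Branching is on the $n$ first-stage variables, subproblems are solved exactly, and the probability of a scenario may be split among several groups. For lower semicontinuous recourse functions that are sufficiently smooth near the solution set, we give a scheme that reaches tolerance $\epsilon$ with $O(\epsilon^{-\theta})$ nodes, where $\theta$ solves an explicit lattice point problem in $n$ and $k$. The scheme needs neither derivatives nor dual variables. In the worst case, no choice of groups and no partition of the first-stage domain, however curved or disconnected its cells, gives a smaller exponent. Allowing optimal Lagrange multipliers changes the exponent exactly as replacing $k$ by $k+n$ does. Under quadratic growth at finitely many solutions, the count without multipliers is $O(\epsilon^{-(n+1-k)/2})$ for $k\le n$, which is again sharp, and $O(\log(1/\epsilon))$ for $k>n$. In contrast, at an interior solution with generic scenario gradients, axis-parallel branching with disjoint groups and no multipliers needs $\Omega(\epsilon^{-n/2})$ nodes, even with only two groups.

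**Keywords** Stochastic NLP · Global optimization · Scenario grouping · Cluster problem

## 1 Introduction

We study the number of nodes needed to solve a nonconvex two-stage stochastic program by branching on its first-stage variables. Our starting point is the algorithm of Cao and Zavala [5], which bounds a node by letting each scenario choose its own first-stage decision. They observe that this wait-and-see bound is a Lagrangian bound with zero multipliers, and they avoid multiplier updates because these are hard to tune. We ask what this choice costs, and whether the loss can be recovered by solving a few scenarios together.

One line of earlier work concerns convergence orders. Robertson, Cheng and Scott [20] analyze the scheme of [5] and the Lagrangian-based scheme of Li and Grossmann [17]. They obtain first order for the former with Lipschitz recourse functions, and second order for the latter with smooth ones. Similar considerations motivate the algorithm in [16]. The classical analysis of the cluster problem [10, 23] then estimates $\epsilon^{-n/2}$ boxes near a nondegenerate minimizer for a first-order bound, and a bounded number per level for a second-order bound. These estimates do not say what a better subdivision or larger subproblems could achieve.

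Another line of work concerns scenario groups. Bounds from pairs go back to Birge [2], and larger groups are treated in [22]. Maggioni and Pflug [18] obtain bounds by dissecting the probability measure into a convex combination of measures with smaller supports. Groups are optimized in [21] and are used in a reduced-space BB scheme for clustering in [14]; see [19] for a survey. To our knowledge, the effect of group size on the order of the tree size has not been determined.

In this paper we determine that effect for recourse functions that are smooth near the solution set. Let $K=k$ for groups of at most $k$ scenarios without multipliers, and let $K=k+n$ when multipliers are allowed. Suppose that the objective grows at least like the $p$-th power of the distance to a finite solution set, with $p$ even; $p=\infty$ means that no such condition is imposed. We show that the optimal worst-case exponent of $1/\epsilon$ is

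$$
\theta=\min\Big\{\sum_{i=1}^n\Big(a_i-\frac1p\Big)\ :\ a_i\ge \frac1p,\quad \#\{\gamma\in\mathbb Z_{\ge0}^n: a\cdot\gamma<1\}\le K\Big\}. \tag{1.1}
$$

Each additional scenario lowers $\theta$ by exactly $1/2$ until $K=n+1$. After that the improvement is irregular, and for $p=\infty$ we have $\theta\sim n(n!K)^{-1/n}$ as $K\to\infty$.

The upper bound combines moment matching by Carathéodory's theorem (see [15]) with polynomial approximation on boxes of unequal sides. A related trade-off between polynomial terms and cells appears in model reduction [3]. The harder result is the lower bound, which holds for cells of every shape. It relies on the semicontinuity theorem of Demailly and Kollár [9], the Yomdin–Gromov parametrization lemma [1, 12], and degeneration to monomials as in [8].

Sect. 2 defines the bounds and the exponent. Sect. 3 states the BB scheme and counts its nodes. Sect. 4 proves the matching lower bounds. Sect. 5 gives examples, and Sect. 6 discusses limitations and open questions.

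## 2 Basic nomenclature and setting

After scaling the first-stage box to $X_0=[-\frac12,\frac12]^n$, the problem is

$$
z=\min_{x\in X_0}Q(x),\qquad Q:=\sum_{s\in\mathcal S}\pi_sQ_s,\qquad Q_s(x):=\inf_{y}\{f_s(x,y): g_s(x,y)\le0\}. \tag{2.1}
$$

Here $\mathcal S=\{1,\dots,S\}$, the probabilities $\pi_s$ are positive, and $X^*$ denotes the solution set. Distances are measured in the maximum norm. For a nonnegative vector $w$ or a multi-index $\gamma$, we write $|w|$ or $|\gamma|$ for the sum of the entries.

We fix a group size $k\ge1$, a growth order $p\in\{2,4,6,\dots\}\cup\{\infty\}$, and a flag $d\in\{0,1\}$ that equals $1$ when multipliers are allowed. We set

$$
K:=k+dn,\qquad r:=\min\{K,p\},\qquad 1/\infty:=0 .
$$

Asymptotic statements about node counts refer to $\epsilon\to0$ with $n,k,d,p$ fixed.

**Assumption 1** Each $Q_s:X_0\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $z$ is finite.

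**Assumption 2** There is an open set $U\supset X^*$ such that each $Q_s$ agrees on $U\cap X_0$ with a function on $U$ whose partial derivatives of orders $0,\dots,r-1$ exist and are $M$-Lipschitz.

**Assumption 3** If $p<\infty$, then $X^*$ is finite and $Q(x)-z\ge\mu\operatorname{dist}(x,X^*)^p$ on $X_0$ for some $\mu>0$.

For $p=2$, Assumption 2 asks for no more than Lipschitz gradients near the solutions. Outside $U$, the recourse functions may be discontinuous or infinite.

### 2.1 Lower bounding problem

**Definition 1** A **$k$-dissection** is a family of vectors $w^G\in\mathbb R^S_{\ge0}$, indexed by the nonempty sets $G\subseteq\mathcal S$ with at most $k$ elements, such that $w^G$ vanishes outside $G$ and $\sum_Gw^G=\pi$ (cf. [18]).

The objective of group $G$ is $F_G:=\sum_sw^G_sQ_s$, with $0\cdot\infty=0$. Multipliers are vectors $\lambda_G\in\mathbb R^n$ with $\sum_G\lambda_G=0$. When $d=0$, they must all be zero. For any nonempty $X\subseteq X_0$,

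$$
L(X;w,\lambda):=\sum_G\ \inf_{x\in X}\big(F_G(x)+\lambda_G\cdot x\big)\ \le\ \inf_XQ. \tag{2.2}
$$

Each term is a stochastic program with at most $k$ scenarios. We denote the supremum of $L(X;w,\lambda)$ over all $k$-dissections and multipliers by $\beta_{k,d}(X)$. Thus $\beta_{1,0}$ is the bound of [5], and $\beta_{1,1}$ is the Lagrangian dual bound of [6].

### 2.2 The exponent

**Definition 2** For $a\in(0,\infty)^n$, let $\Lambda(a):=\{\gamma\in\mathbb Z^n_{\ge0}:a\cdot\gamma<1\}$. The vector $a$ is **admissible** if $a_i\ge1/p$ for all $i$ and $\#\Lambda(a)\le K$. We set

$$
\tau:=\inf\{|a|: a\text{ admissible}\},\qquad\theta:=\tau-n/p .
$$

On a box with edges $t^{a_i}$, where $t<1$, the set $\Lambda(a)$ indexes the Taylor monomials of size greater than $t$. These are the terms that a bound with error $O(t)$ has to deal with.

**Lemma 1**

(a) *Let $a\in(0,\infty)^n$ satisfy $a_i\ge1/p$ for all $i$, and suppose that at most $K$ elements of $\Lambda(a)$ have $|\gamma|\le r$. Then $a_i\ge1/r$ for all $i$, every $\gamma\in\Lambda(a)$ has $|\gamma|<r$, and $a$ is admissible.*

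(b) *The infimum $\tau$ is attained. For an optimal $a$, at most $k-1$ elements of $\Lambda(a)$ have $|\gamma|>d$.*

(c) *If $K\le n+1$, then $\tau=n-(K-1)/2$.*

(d) *If $p=\infty$, then $\tau\ge n(n!K)^{-1/n}$, and the ratio of the two sides tends to $1$ as $K\to\infty$.*

*Proof* (a) If $r=p$, the bound on $a_i$ is assumed. If $r=K$, the $K+1$ indices $0,e_i,\dots,Ke_i$ cannot all belong to $\Lambda(a)$, so $Ka_i\ge1$. In both cases $a\cdot\gamma\ge|\gamma|/r$, which gives the other claims.

(b) The vector $(1,\dots,1)$ is admissible. The admissible vectors lie in $[1/r,\infty)^n$, and they form a closed set because $\Lambda(a)$ is defined by strict inequalities. Hence an optimal $a$ exists. Its entries are at most $1$, since lowering a larger entry to $1$ leaves $\Lambda(a)$ unchanged. We claim that

$$
\min_ia_i<1/2\quad\Longrightarrow\quad\max_ia_i<1. \tag{2.3}
$$

Suppose instead that the smallest entry is $a_1=b<1/2$ and that $a_n=1$. Let $j\ge2$ be the largest integer with $jb<1$. Raising $a_1$ to $1/j$ removes $je_1$ from $\Lambda(a)$ and increases $|a|$ by at most $b/j$. Next lower $a_n$ to $1-b>1/2$. Every entry is still at least $b$, so only $e_n$ enters $\Lambda(a)$. The new vector is admissible and has a smaller sum, which proves (2.3).

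For $d=0$, the claim in (b) follows from $0\in\Lambda(a)$. For $d=1$, if $\Lambda(a)$ has an element with $|\gamma|\ge2$, then by (2.3) it also contains $0,e_1,\dots,e_n$. This leaves at most $K-n-1=k-1$ others.

(c) By (2.3), an optimal vector with an entry below $1/2$ has $\#\Lambda(a)\ge n+2$. So all entries are at least $1/2$, and at most $K-1$ of them are below $1$. Conversely, the vector with $K-1$ entries $1/2$ and all others $1$ is admissible.

(d) The cubes $\gamma+[0,1)^n$, $\gamma\in\Lambda(a)$, cover the simplex $\{u\ge0:a\cdot u<1\}$. Hence $K\ge(n!\prod_ia_i)^{-1}\ge(n/|a|)^n/n!$. For the converse, take all $a_i=1/j$, where $j$ is the largest integer with $\binom{n+j-1}{n}\le K$. Then $j\sim(n!K)^{1/n}$. □

**Remark** For $p=\infty$, Howald's formula [13] identifies $\tau$ as the least log canonical threshold of a monomial ideal of colength at most $K$. The inequality in (d) is the monomial case of a theorem of de Fernex, Ein and Mustață [8].

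### 2.3 Choice of groups and upper bounding problem

**Lemma 2** *Given $v_s\in\mathbb R^{k-1}$ with mean $\bar v=\sum_s\pi_sv_s$, there is a $k$-dissection with at most $S$ nonzero members such that $\sum_sw_s^Gv_s=|w^G|\bar v$ for all $G$.*

*Proof* Start with the residual $\rho=\pi$, which satisfies $\sum_s\rho_s(v_s-\bar v)=0$. While $\rho\ne0$, Carathéodory's theorem gives a nonzero solution $u\ge0$ of the same equation, supported on at most $k$ elements of the support of $\rho$. Subtract the largest multiple of $u$ that keeps $\rho\ge0$, and record that multiple as a member of the dissection. Each step preserves the equation and removes a scenario from the support of $\rho$. □

Fix an optimal $a$ and write $\Lambda=\Lambda(a)$. Because $\Lambda$ is closed downward, the space $\mathcal P_\Lambda=\operatorname{span}\{x^\gamma:\gamma\in\Lambda\}$ is invariant under translations and coordinate scalings.

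Let $X$ be a box with lower corner $x^l$ and edges $h_i$, and introduce the coordinates $u_i=r(x_i-x_i^l)/h_i$. The points $u=\gamma$, $\gamma\in\Lambda$, lie in $X$ by Lemma 1(a). At these points the basis $\prod_i\binom{u_i}{\gamma_i}$ of $\mathcal P_\Lambda$ has a unit triangular evaluation matrix, as is well known [11]. Interpolation at these points therefore defines a projection $I_X$ onto $\mathcal P_\Lambda$ whose norm, with respect to the supremum over $X$, does not depend on $X$.

We evaluate every $Q_s$ at these points. If some value is infinite, we set $\beta(X)=\beta_{1,0}(X)$ and $\alpha(X)=\infty$. Otherwise, let $v_s$ list the coefficients of $I_XQ_s$ of degree greater than $d$. There are at most $k-1$ of them by Lemma 1(b). Lemma 2 then gives a dissection for which

$$
I_XF_G-|w^G|\,I_XQ=b_G-\lambda_G\cdot x \tag{2.4}
$$

for some $b_G$ and $\lambda_G$, with $\lambda_G=0$ if $d=0$. Summing over $G$ shows that $\sum_Gb_G=0$ and $\sum_G\lambda_G=0$. We use the bounds

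$$
\beta(X):=\max\{\beta_{1,0}(X),\,L(X;w,\lambda)\},\qquad\alpha(X):=Q(\hat x),
$$

where $\hat x$ minimizes $F_G+\lambda_G\cdot x$ over $X$ for any one group with $w^G\neq0$. Note that $\beta(X)\le\beta_{k,d}(X)$.

A node thus requires at most $K+1$ evaluations of each recourse function, the $S$ wait-and-see subproblems, and at most $S$ group subproblems. We assume that all of these are solved exactly to global optimality.

## 3 Complexity of branch and bound scheme

The scheme is the best-first search of [5], with the bounds above and a branching rule that controls the shape of the boxes.

> 1. **Initialization.** Set $\mathcal X=\{X_0\}$. Compute $\beta(X_0)$ and $\bar\alpha=\alpha(X_0)$.
> 2. **Node selection.** Choose $X\in\mathcal X$ with the least $\beta(X)$. If $\bar\alpha-\beta(X)\le\epsilon$, stop.
> 3. **Branching.** Bisect the edge of $X$ that maximizes $h_i^{1/a_i}$, taking the smallest index in a tie. Replace $X$ in $\mathcal X$ by its halves $X_1,X_2$.
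> 4. **Bounding.** Compute both bounds on each half. Set $\bar\alpha\leftarrow\min\{\bar\alpha,\alpha(X_1),\alpha(X_2)\}$ and go to Step 2.

**Algorithm 1:** Branch and bound with weighted groups

The possible boxes at depth $\ell$ have the same edges and tile $X_0$. We call $t_\ell:=\max_ih_i^{1/a_i}\le1$ their scale.

**Lemma 3** *At depth $\ell$ we have $t_\ell^{a_i}/2\le h_i\le t_\ell^{a_i}$ and $2^{-\ell}\le t_\ell^{\tau}\le2^{n-\ell}$.*

*Proof* The upper bound on $h_i$ is the definition of $t_\ell$. The lower bound is clear if $h_i=1$. Otherwise, edge $i$ was last bisected at an ancestor of scale $(2h_i)^{1/a_i}$, and this scale is at least $t_\ell$. Multiplying over $i$ and using $\prod_ih_i=2^{-\ell}$ gives the second claim. □

**Lemma 4** *Under Assumption 2, a node $X\subset U$ at depth $\ell$ satisfies $\alpha(X)-\beta(X)\le C_0t_\ell$, where $C_0$ depends only on $n,k,d,p,M$.*

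*Proof* Expand $Q_s$ to degree $r-1$ at a corner of $X$. Since $a_i\ge1/r$, the remainder is $O(M\max_ih_i^r)=O(Mt_\ell)$. Each Taylor term with $\gamma\notin\Lambda$ has size at most $Mh^\gamma\le Mt_\ell^{a\cdot\gamma}\le Mt_\ell$. Thus $Q_s$ is within $O(Mt_\ell)$ of $\mathcal P_\Lambda$ on $X$, and

$$
e:=\max_s\sup_X|Q_s-I_XQ_s|=O(Mt_\ell).
$$

By (2.4), for all $x\in X$,

$$
\Big|F_G(x)+\lambda_G\cdot x-b_G-|w^G|Q(x)\Big|\le2|w^G|e.
$$

Minimizing and summing over $G$ gives $\beta(X)\ge\min_XQ-2e$. The same inequality for the group that defines $\hat x$ gives $Q(\hat x)\le\min_XQ+4e$. □

The next lemma adapts the consistency argument of [5].

**Lemma 5** *Under Assumptions 1 and 2, there is an $\ell_0$, independent of $\epsilon$, such that every box of depth at least $\ell_0$ with $\beta(X)\le z$ lies in $U$.*

*Proof* Otherwise there are boxes $X^j\not\subset U$ with diameters tending to zero and $\beta_{1,0}(X^j)\le z$. A subsequence converges to a point $\bar x\in X_0\setminus U$. Lower semicontinuity gives $Q(\bar x)\le\liminf_j\beta_{1,0}(X^j)\le z$ along this subsequence. Hence $\bar x\in X^*\subset U$, a contradiction. □

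Lemmas 3–5 yield the node count.

**Theorem 1** *Under Assumptions 1–3 and for $0<\epsilon\le1/2$, Algorithm 1 stops with an $\epsilon$-optimal solution after creating at most*

$$
2^{\ell_0+1}+\begin{cases}C\epsilon^{-\theta},&\theta>0,\\ C\log(1/\epsilon),&\theta=0\end{cases}
$$

*nodes. The constant $C$ depends only on $n,k,d,p,M$ and, for finite $p$, on $\mu$ and $\#X^*$. If $U\supset X_0$, one can take $\ell_0=0$, and the whole bound is independent of $S$.*

*Proof* The boxes in $\mathcal X$ cover $X_0$, so the selected node always has $\beta(X)\le z$. At termination, therefore, $\bar\alpha\le z+\epsilon$.

Suppose that $X$ is branched at depth $\ell\ge\ell_0$. By Lemmas 4 and 5,

$$
\epsilon<\bar\alpha-\beta(X)\le C_0t_\ell,\qquad Q(\hat x)\le z+C_0t_\ell .
$$

For finite $p$, the box $X$ thus meets a cube of radius $\rho=(C_0t_\ell/\mu)^{1/p}$ around a point of $X^*$. By Lemma 3 and $a_i\ge1/p$, the number of such boxes at depth $\ell$ is at most

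$$
\#X^*\prod_i\big(2+2\rho/h_i\big)\le C\prod_it_\ell^{1/p-a_i}=Ct_\ell^{-\theta}.
$$

For $p=\infty$, there are only $2^\ell\le2^nt_\ell^{-\theta}$ boxes at this depth.

By Lemma 3, $t_\ell$ is within a constant factor of $2^{-\ell/\tau}$. Summing over the depths with $t_\ell>\epsilon/C_0$ gives the second term of the bound. Fewer than $2^{\ell_0}$ nodes are branched at smaller depths, and each branching creates two nodes. □

## 4 Optimality of the exponent

The lower bounds allow the method to know $z$ and to choose the best dissection at every node.

**Definition 3** An **$\epsilon$-certificate** is a finite cover of $X_0$ by nonempty sets $X\subseteq X_0$, called cells, with $\beta_{k,d}(X)\ge z-\epsilon$.

The leaves of any BB tree that closes the gap to $\epsilon$ with bounds of the form (2.2) are such a certificate. In this section, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the instance, but not on $\epsilon$, the cell or the dissection.

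**Lemma 6** *Let Assumption 1 hold, let $X$ contain a point where $Q$ is finite, and let $L(X;w,\lambda)\ge z-2\epsilon$. Then there are real numbers $b_G$ such that*

$$
\sum_G\big|F_G(x)+\lambda_G\cdot x-b_G\big|\le Q(x)-z+2\epsilon\qquad\text{for all }x\in X. \tag{4.1}
$$

*Proof* Let $b_G$ be the infimum in (2.2), which is finite. The terms $F_G(x)+\lambda_G\cdot x-b_G$ are nonnegative on $X$ and add up to $Q(x)-L(X;w,\lambda)$. □

### 4.1 Axis-parallel branching at an interior solution

For ordinary branching without multipliers, a condition on the scenario gradients is enough.

**Theorem 2** *Let Assumption 1 hold and let $d=0$. Let $x^*$ be a solution in the interior of $X_0$ near which every $Q_s$ has a Lipschitz gradient.*

(a) *Suppose that $k\le n$, that $S>k$, and that all $k\times k$ minors of the matrix $[\nabla Q_s(x^*)]_{s\in\mathcal S}$ are nonzero. Then every $\epsilon$-certificate made of axis-parallel boxes has $\Omega(\epsilon^{-(n+1-k)/2})$ cells.*

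(b) *Suppose that $\sum_{s\in G}\pi_s\nabla Q_s(x^*)$ has no zero entry for any nonempty proper subset $G$ of $\mathcal S$. Consider a cover of $X_0$ by axis-parallel boxes, each of which attains the bound $z-\epsilon$ using some partition of $\mathcal S$ into at least two disjoint groups of any sizes. Then the cover has $\Omega(\epsilon^{-n/2})$ boxes.*

*Proof* Let $B$ be the cube of side $\sqrt\epsilon$ centered at $x^*$. On $B$, each $Q_s$ is within $C\epsilon$ of its linearization at $x^*$. Since $\nabla Q(x^*)=0$, we also have $Q\le z+C\epsilon$ on $B$.

Let a cell $X$ meet $B$ in a box with edges $h_i$. Take a dissection as in Lemma 6, using the given partition in case (b), and put $\xi^G=\sum_sw^G_s\nabla Q_s(x^*)$. By (4.1), $F_G$ varies by at most $C\epsilon$ on $X\cap B$. Hence

$$
\sum_i|\xi_i^G|\,h_i\le C\epsilon\qquad\text{for all }G. \tag{4.2}
$$

In case (a), choose $G$ with $|w^G|\ge2^{-S}$, and extend it to a set of $k$ columns of the gradient matrix. Any $k$ rows of these columns form an invertible matrix. So among any $k$ entries of $\xi^G$, one has modulus at least $\kappa$. By (4.2), at least $n-k+1$ edges are $O(\epsilon)$, and the others are at most $\sqrt\epsilon$. Therefore $\operatorname{vol}(X\cap B)\le C\epsilon^{(n+1-k)/2}\operatorname{vol}(B)$.

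In case (b), every entry of $\xi^G$ has modulus at least $\kappa$ for each group $G$ of the partition. Hence $\operatorname{vol}(X\cap B)\le C\epsilon^n=C\epsilon^{n/2}\operatorname{vol}(B)$. In both cases the claim follows because the cells cover $B$. □

Both gradient conditions hold for almost every matrix with $\sum_s\pi_s\nabla Q_s(x^*)=0$. By Lemma 1(c), part (a) matches Theorem 1 for $p=2$.

### 4.2 Cells of arbitrary shape

We now treat all $k,d,p$. Let $\mathcal P$ be the space of real polynomials of degree at most $r$, with the Euclidean norm on coefficients. Let $V\subset\mathcal P$ be spanned by the monomials of degree greater than $d$, and put $N=\dim V$. We use the instances

$$
Q_s=Q+R_s,\qquad Q(x)=\begin{cases}\sum_ix_i^p,&p<\infty,\\0,&p=\infty,\end{cases} \tag{4.3}
$$

where $R$ belongs to $\mathcal R:=\{R\in V^S:\sum_s\pi_sR_s=0\}$. They have the form (2.1), since $Q_s(x)=\min\{y:y\ge Q(x)+R_s(x)\}$. They satisfy Assumptions 1–3 with $z=0$ and $U\supset X_0$. For a dissection $w$, write $R^G=\sum_sw_s^GR_s$.

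**Definition 4** The tuple $R$ is **generic** if, for every $k$-dissection and every linear map $T:V\to\mathbb R^k$ with orthonormal rows, some $G$ has $TR^G\ne0$.

This condition is vacuous if $N<k$. It says that $k$ independent linear conditions cannot be met by all groups at once, whereas Lemma 2 meets any $k-1$.

**Lemma 7** *If $S>k^2N$, then almost every $R\in\mathcal R$ is generic.*

*Proof* Suppose that $TR^G=0$ for all $G$, and put $J=kN$. For $j=1,\dots,J$, choose a scenario $s_j\notin G_1\cup\dots\cup G_{j-1}$ and a group $G_j$ with $w^{G_j}_{s_j}>0$. Since $S>kJ$, this is possible, and some scenario $s_0$ lies outside all the $G_j$. The polynomials $R_s$ with $s\ne s_0$ are free coordinates on $\mathcal R$, and

$$
TR_{s_j}\in\operatorname{span}\{TR_s:s\in G_j\setminus\{s_j\}\},\qquad j=1,\dots,J. \tag{4.4}
$$

Fix $T$ and the sequence $(s_j,G_j)$. The span in (4.4) has dimension at most $k-1$ and does not involve $R_{s_j},\dots,R_{s_J}$. Since $T$ is onto, once the other free coordinates are chosen, each of $R_{s_1},\dots,R_{s_J}$ in turn is confined to a proper subspace of $V$. The solutions of (4.4) thus form a semialgebraic set of dimension at most $\dim\mathcal R-J$.

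The maps $T$ form a semialgebraic set of dimension less than $kN=J$. So the set of pairs $(T,R)$ satisfying (4.4), and hence its projection to $\mathcal R$, has dimension less than $\dim\mathcal R$. There are finitely many sequences $(s_j,G_j)$, which completes the proof. □

Put $m:=\max\{0,N-k+1\}$. Since $\dim\mathcal P=N+1+dn$, an $m$-dimensional subspace of $\mathcal P$ has codimension at most $K$.

**Definition 5** A **test system** $H$ is a tuple of $m$ orthonormal polynomials in $\mathcal P$, followed, when $p<\infty$, by $x_1^p,\dots,x_n^p$. Its sublevel set is

$$
E(H,\eta):=\{x\in X_0:|H_j(x)|\le\eta\text{ for all }j\}.
$$

Test systems form a compact set. None of them is identically zero, because $m\ge1$ when $p=\infty$. Let $B_\epsilon:=\epsilon^{1/p}X_0$.

**Lemma 8** *Let $R$ be generic and $0<\epsilon\le1$. For every cell $X$ of an $\epsilon$-certificate for (4.3), there is a test system $H$ with $X\cap B_\epsilon\subseteq E(H,C\epsilon)$.*

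*Proof* For finite $p$, the components $x_i^p$ are at most $\epsilon$ on $B_\epsilon$. This settles the case $m=0$, so assume $N\ge k$.

Choose $w,\lambda$ as in Lemma 6. We have $F_G=|w^G|Q+R^G$, and $0\le Q\le n\epsilon$ on $B_\epsilon$. Hence

$$
\sum_G|R^G(x)+\lambda_G\cdot x-b_G|\le(2n+2)\epsilon\qquad\text{on }X\cap B_\epsilon. \tag{4.5}
$$

Let $A$ be the matrix with columns $R^G\in V$. The dissections and the maps $T$ both range over compact sets, so genericity gives $\sum_G\|TR^G\|^2\ge\kappa$ for all of them. Take the rows of $T$ to be orthonormal eigenvectors of $AA^\top$ for its $k$ smallest eigenvalues. It follows that the $k$-th smallest eigenvalue is at least $\kappa/k$.

Let $V'$ be spanned by eigenvectors for the $m=N-k+1$ largest eigenvalues. On $V'$, the matrix $A$ has a linear right inverse $v\mapsto(\rho_G(v))_G$ of norm at most $(k/\kappa)^{1/2}$. Define

$$
\Phi v:=\sum_G\rho_G(v)\,\big(R^G+\lambda_G\cdot x-b_G\big),\qquad v\in V'.
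$$

The polynomial $\Phi v-v$ has degree at most $d$, so $\|\Phi v\|\ge\|v\|$. In particular, $\Phi V'$ has dimension $m$. By (4.5), $|(\Phi v)(x)|\le C\epsilon\|v\|\le C\epsilon\|\Phi v\|$ on $X\cap B_\epsilon$. An orthonormal basis of $\Phi V'$ gives the test system. □

### 4.3 Volume of the cells

It remains to bound the volume of $E(H,\eta)$ uniformly in $H$. Its convex subsets can be handled directly.

**Lemma 9** *For all test systems $H$ and all $0<\eta\le1$, every convex set $Y\subseteq E(H,\eta)$ has volume at most $C\eta^\tau$.*

*Proof* Assume that $\operatorname{vol}Y>0$. By John's ellipsoid theorem, $Y$ contains a box $y+O\prod_i[-h_i,h_i]$, with $O$ orthogonal and $\prod_ih_i\ge\kappa\operatorname{vol}Y$. After dividing the $h_i$ by $\sqrt n$, we may assume that $h_i\le\min\{\frac12,\eta^{1/p}\}$.

Let $W$ be the span of the first $m$ components of $H$. For $g\in W$, write $g(y+Ou)=\sum_\gamma\hat g_\gamma u^\gamma$. This substitution changes coefficient norms by a bounded factor, and $|g|\le\sqrt m\,\eta\|g\|$ on the box. Rescaling the box to $[-1,1]^n$ and using the equivalence of norms on $\mathcal P$, we obtain

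$$
|\hat g_\gamma|\,h^\gamma\le t\max_{\gamma'}|\hat g_{\gamma'}|\qquad(|\gamma|\le r), \tag{4.6}
$$

where $t=C\eta$ and $C\ge1$. We may assume $t<1$, since the claim is otherwise trivial.

At most $K$ indices with $|\gamma|\le r$ satisfy $h^\gamma>t$. Otherwise, since $W$ has codimension at most $K$, some nonzero $\hat g$ would be supported on these indices, and its largest coefficient would violate (4.6).

Write $h_i=t^{a'_i}$. Then $a'_i>0$ and $a'_i\ge1/p$, so $a'$ is admissible by Lemma 1(a). Hence $\prod_ih_i=t^{|a'|}\le t^\tau$. □

For general sets we use two published results. Below, $|H(x)|$ is the Euclidean norm of the tuple of values.

**(DK)** [9, Main Theorem 0.2(2)]. *Let $H^\nu\to H$ be tuples of complex polynomials of bounded degree that converge coefficientwise, with $H\not\equiv0$. Let $D\subset\mathbb C^n$ be compact and let $0<c<c'$. If $|H|^{-2c'}$ is integrable on a neighborhood of $D$, then $|H^\nu|^{-2c}\to|H|^{-2c}$ in $L^1$ on a neighborhood of $D$.*

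This is the cited theorem applied to the plurisubharmonic functions $\log|H^\nu|$. They converge to $\log|H|$ in $L^1_{\rm loc}$ because they converge pointwise and are locally uniformly bounded above.

**(YG)** [12, §3.3]; see also [1, §1.1]. *Let $Z\subset[-1,1]^{n'}$ be semialgebraic of dimension $n$, and let $q\ge1$. Then $Z$ is covered by the images of at most $C$ maps $(0,1)^n\to Z$ of class $C^q$ whose partial derivatives up to order $q$ are bounded by $C$. The constant depends only on $n'$, $q$, and the number and degrees of the polynomials describing $Z$.*

**Lemma 10** *For $0<c<\tau$ and compact $D\subset\mathbb C^n$, the integrals $\int_D|H|^{-2c}$ are bounded uniformly over all test systems $H$.*

*Proof* We first show that $|H|^{-2c}$ is integrable near each $y\in\mathbb C^n$, for each $H$ and each $c\in(0,\tau)$. For finite $p$, the only possible common zero of the components is $0$. For $p=\infty$, we translate $y$ to $0$. In both cases it suffices to work at the origin, with the first $m$ components spanning an $m$-dimensional space $W$ of complex polynomials of degree at most $r$. Changing the basis of $W$ does not affect integrability.

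The weights $\omega_i=(r+1)^{i-1}$ give distinct values $\omega\cdot\gamma$ to the indices with $|\gamma|\le r$. By Gaussian elimination, $W$ has a basis

$$
g_\gamma=x^\gamma+\text{terms of larger weight},\qquad\gamma\in\Gamma,\quad\#\Gamma=m.
$$

For $\zeta>0$, let $H^\zeta$ consist of the polynomials $\zeta^{-\omega\cdot\gamma}g_\gamma(\zeta^{\omega_1}x_1,\dots,\zeta^{\omega_n}x_n)$, followed by the $x_i^p$ if $p<\infty$. Integrability near $0$ is the same for $H^\zeta$ as for $H$. As $\zeta\to0$, $H^\zeta$ tends to the monomial tuple $H^0=(x^\gamma)_{\gamma\in\Gamma'}$, where $\Gamma'$ lists $\Gamma$ and, for finite $p$, the indices $pe_i$.

For $u\in(0,\infty)^n$, put $\sigma(u)=\min_{\gamma\in\Gamma'}\gamma\cdot u$. If $\sigma(u)>0$, the entries of $u/\sigma(u)$ are at least $1/p$, and $\Lambda(u/\sigma(u))$ avoids $\Gamma$. At most $K$ indices with $|\gamma|\le r$ lie outside $\Gamma$, so $u/\sigma(u)$ is admissible by Lemma 1(a). Thus $\sigma(u)\le|u|/\tau$ in all cases. Substituting $|x_i|=e^{-u_i}$ gives

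$$
\int_{\max_i|x_i|<1}|H^0|^{-2c}\le(2\pi)^n\int_{(0,\infty)^n}e^{2c\sigma(u)-2|u|}\,du\le(2\pi)^n\int_{(0,\infty)^n}e^{-2(1-c/\tau)|u|}\,du<\infty .
$$

This holds for every $c\in(0,\tau)$. By (DK), $|H^\zeta|^{-2c}$ is integrable near $0$ for small $\zeta$, and hence so is $|H|^{-2c}$.

Finally, suppose that the integrals over $D$ tend to infinity along a sequence of test systems. A subsequence converges to a test system, and (DK) with $c<c'<\tau$ gives a contradiction. □

**Lemma 11** *For every $\delta>0$ there is a $C_\delta$ such that $\operatorname{vol}E(H,\eta)\le C_\delta\eta^{\tau-\delta}$ for all test systems $H$ and all $0<\eta\le1$.*

*Proof* We compare the real sublevel set with a complex one. Fix $c\in(0,\tau)$ and an integer $q\ge1$ with $c-n/q\ge\tau-\delta$. The constants below may depend on $c$ and $q$, but not on $H$ or $\eta$.

Assume that $E=E(H,\eta)$ has positive volume, and apply (YG) to $Z=\{(x,H(x)/\eta):x\in E\}$. Each chart has the form $(\varphi,H\circ\varphi/\eta)$. The derivatives of $\varphi$ up to order $q$ are bounded by $C$, and those of $H\circ\varphi$ by $C\eta$. The images of the maps $\varphi$ cover $E$. Hence some chart and some point $u^0\in(0,1)^n$ satisfy

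$$
|\det\varphi'(u^0)|\ge\kappa\operatorname{vol}E. \tag{4.7}
$$

Let $\psi(v)$ be the Taylor polynomial of degree $q$ of $\varphi(u^0+v)$, viewed as a map $\mathbb C^n\to\mathbb C^n$. The polynomial $H\circ\psi$ has bounded degree and bounded coefficients. Its coefficients of degree at most $q$ are Taylor coefficients of $H\circ\varphi$, so they are $O(\eta)$. Therefore $|H\circ\psi|\le C\eta$ on the polydisc

$$
\Delta=\{v\in\mathbb C^n:\max_i|v_i|\le\eta^{1/q}\}.
$$

The image $\psi(\Delta)$ lies in a fixed compact set. Lemma 10 and Markov's inequality give $\operatorname{vol}_{2n}\psi(\Delta)\le C\eta^{2c}$.

By the theorems of Sard and Bézout, almost every point has at most $q^n$ preimages under $\psi$. The real Jacobian of $\psi$ is $|\det\psi'|^2$. The sub-mean value inequality and the area formula now give

$$
(\pi\eta^{2/q})^n\,|\det\psi'(0)|^2\le\int_\Delta|\det\psi'|^2\le q^n\operatorname{vol}_{2n}\psi(\Delta)\le C\eta^{2c}.
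$$

Since $\psi'(0)=\varphi'(u^0)$, (4.7) yields $\operatorname{vol}E\le C\eta^{c-n/q}\le C\eta^{\tau-\delta}$. □

We can now state the main result.

**Theorem 3** *Fix $n,k,d,p$, a number of scenarios $S>k^2N$, and positive probabilities $\pi_s$. For almost every $R\in\mathcal R$, the instance (4.3) has the following properties for $0<\epsilon\le1/2$.*

(a) *Every $\epsilon$-certificate with convex cells has at least $\kappa\epsilon^{-\theta}$ cells.*

(b) *For every $\delta>0$, every $\epsilon$-certificate with arbitrary cells has at least $\kappa_\delta\epsilon^{-\theta+\delta}$ cells.*

*Consequently, $\theta$ is the optimal worst-case exponent, over problems satisfying Assumptions 1–3, for BB schemes that use the bounds (2.2). It is attained by Algorithm 1, and it depends on $k$ and $d$ only through $K=k+dn$.*

*Proof* By Lemma 7 we may take $R$ generic, and by adjusting the constants we may take $\epsilon$ small. The cells cover $B_\epsilon$, which has volume $\epsilon^{n/p}$. By Lemmas 8 and 9, a convex cell meets $B_\epsilon$ in a set of volume $O(\epsilon^\tau)$. By Lemmas 8 and 11, an arbitrary cell meets it in a set of outer measure $O(\epsilon^{\tau-\delta})$. Since $\theta=\tau-n/p$, this proves (a) and (b). Theorem 1 gives the matching upper bound. □

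**Remark** The instances for $p=\infty$ have a constant objective. However, admissible vectors always satisfy $a_i\ge1/K$, so $\tau$ is the same for all $p\ge K$. Instances with a unique minimizer therefore come arbitrarily close to the exponent for $p=\infty$.

## 5 Illustrative examples

### 5.1 Splitting one scenario

Take $n=1$ and three equally likely scenarios with

$$
Q_1=x^2-2x,\qquad Q_2=Q_3=x^2+x.
$$

No nonempty proper subset of the slopes $-2,1,1$ adds up to zero. By Theorem 2(b), disjoint groups without multipliers need $\Omega(\epsilon^{-1/2})$ intervals.

With $k=2$, $d=0$ and $p=2$, Algorithm 1 divides the first scenario between two pairs:

$$
w^{\{1,2\}}=(\tfrac16,\tfrac13,0),\qquad w^{\{1,3\}}=(\tfrac16,0,\tfrac13).
$$

Both group objectives equal $x^2/2$, and the algorithm stops at the root.

### 5.2 Two first-stage variables

**Table 1** Optimal exponents $\theta$ for $n=2$

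| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Group size without multipliers | 1 | 2 | 3 | 4 | 5 | 6 |
| Group size with multipliers | – | – | 1 | 2 | 3 | 4 |
| $\theta$ for $p=2$ | 1 | 1/2 | 0 | 0 | 0 | 0 |
| $\theta$ for $p=4$ | 3/2 | 1 | 1/2 | 1/2 | 1/3 | 1/6 |
| $\theta$ for $p=\infty$ | 2 | 3/2 | 1 | 1 | 5/6 | 2/3 |

The first three columns follow from Lemma 1(c). The rest of the row $p=2$ follows because $\theta$ is nonnegative and nonincreasing in $K$.

For the other entries, let $a_1\le a_2$. If $|a|<1$, then $\Lambda(a)$ contains the exponents of the five monomials $1,x_1,x_2,x_1^2,x_1x_2$. If it contains no others, then $a_1\ge1/3$ and $a_2\ge1/2$. If $|a|<2/3$, it also contains the exponents of $x_1^3$ and $x_1^2x_2$. For $p\ge4$, the vectors $(\frac12,\frac12)$, $(\frac13,\frac12)$ and $(\frac13,\frac13)$ are therefore optimal for $K=4,5,6$. Without multipliers, a fourth scenario per group thus leaves the exponent unchanged, while a fifth lowers it when $p\ge4$.

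## 6 Conclusions and future work

We have determined the optimal node exponent of first-stage BB with group bounds, for recourse functions that are smooth near the solution set. Measured by this exponent, giving up Lagrange multipliers costs exactly $n$ scenarios per subproblem. Coordinate bisection with suitable aspect ratios attains the optimum, and no other subdivision improves it in the worst case.

The results count nodes and do not measure running time. Group subproblems become harder as $k$ grows, our constants may grow quickly with $n$ and $k$, and we have not tested the scheme numerically. The lower bounds concern (2.2). They do not cover the extensive-form relaxations that the implementation in [5] also uses, or nonlinear multipliers such as those in [7]. We have not determined the exact factor that replaces $\epsilon^\delta$ for nonconvex cells, or when the logarithm is needed for $\theta=0$. It would also be useful to find the exponents for piecewise smooth recourse functions with kinks at the solution.
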